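\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\mfB}{\mathfrak{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mone}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{On Generalization Bounds for Deep Networks\\ based on the Stability of Gaussian SGD\\ on Analytic Loss Surfaces}
\author{Claude}
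\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaizumi and Schmidt-Hieber bounded the generalization gap of gradient descent with Gaussian noise (Gaussian SGD) by the complexity of a neighborhood of the population minima in which the iterates stagnate. For sample size $n$, their bound has order $n^{-1/2}\log n$. It grows with the depth, the spectral norms, and the number and dimension of the minima. We show that, for analytic loss surfaces and isotropic noise, this complexity term can be dropped during a long period of training. With learning rate $t^{-\alpha}$ and almost $n^{1/(2\alpha)}$ iterations, the output satisfies Hoeffding's bound for a single fixed network, up to a vanishing probability. The expected gap after $T$ iterations is $\widetilde O(T^{\alpha}/n)$. For $\alpha<1/2$, this improves the rate $\sqrt T/n$ known for non-convex losses, and the exponent $\alpha$ is optimal. We assume neither convexity nor mixing, and minima and saddle points may be arbitrarily degenerate. The main step is a total variation bound for the law of the last iterate under perturbations of the gradient. Its proof combines resolution of singularities, an $L^1$ estimate for a reversible approximation of the algorithm, and analytic continuation in the perturbation.
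\end{abstract}

\section{Introduction}

Suppose that a network $f(\cdot;\mA)$ with $L$ layers and $D$ weights is fitted to $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$. For a loss $\ell$ with values in $[0,1]$, write
\[
R_n(\mA)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i;\mA)),\qquad R(\mA)=\Ep[\ell(Y,f(X;\mA))].
\]
Training consists of $T$ gradient steps on $R_n$, with Gaussian noise added to each gradient and learning rate $\eta_t\asymp t^{-\alpha}$. Our subject is the \textit{generalization gap} $R(\hA)-R_n(\hA)$ of the last iterate $\hA=\mA_T$. We ask how long training can continue before $\hA$ depends on the sample strongly enough to overfit.

\subsection{Background}

Imaizumi and Schmidt-Hieber \cite{ISH} proposed that the loss surface regularizes training by confining the iterates. They consider connected sets $\mu_1,\dots,\mu_K$ of local minimizers of $R$, called population minima, each of dimension at most $d$. Let $\mfB_{K,\delta}$ be the union of their $\delta$-neighborhoods, and suppose that the iterates settle in this set with probability $p^*$. Under local convexity and smoothness conditions, their main generalization bound states that, with probability at least $p^*-\varepsilon$,
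\begin{align}\label{eq:old}
R(\hA)-R_n(\hA)\lesssim
\frac{\sqrt{d(1+\log K)}+SL\delta\log^{1/2}(\bar h)\log n}{\sqrt n}+\sqrt{\frac{\log(1/\varepsilon)}{2n}}.
\end{align}
Here $\bar h$ is the width, and $S$ bounds the product of the spectral norms of the weight matrices.

The first term in \eqref{eq:old} allows for the possibility that the algorithm finds the point of $\mfB_{K,\delta}$ that overfits most. However, along a minimum of $R$ the empirical risk varies only by about $n^{-1/2}$, whereas the noise acts like a temperature of order $\eta_t$. One may therefore expect the sample to have little influence while $\eta_t\gg n^{-1/2}$. We prove this for every analytic loss surface.

\subsection{Summary of Results}

For a set $\mfB$ of parameters and a time $\bar t\le T$, define as in \cite{ISH} the \textit{stagnation event} and its probability by
\begin{align}\label{eq:stag}
\mS=\{\mA_t\in\mfB\text{ for all }t\in[\bar t,T]\},\qquad p^*=\Pr(\mS).
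\end{align}
We allow $\mfB$ to be any compact set in the interior of the parameter space. It can be $\mfB_{K,\delta}$, but it can also contain saddle points and many basins. In the informal statements, $R$ is analytic near $\mfB$, the noise is isotropic, and $\bar t=O(T^{2\alpha})$.

\begin{theorem}[Informal Statement of Theorem \ref{thm:stab}]
A small perturbation of size $\zeta$ in the gradient changes the law of $\hA$ on $\mS$ by $\widetilde O(T^\alpha\zeta)$ in total variation.
\end{theorem}

\begin{theorem}[Informal Statement of Theorem \ref{thm:gap}]
With probability at least $p^*-\varepsilon-\widetilde O(T^\alpha/\sqrt n)$,
\[
R(\hA)-R_n(\hA)\le\sqrt{\frac{\log(1/\varepsilon)}{2n}}.
\]
Moreover, the expected gap on $\mS$ is $\widetilde O(T^\alpha/n)$.
\end{theorem}

Thus the entire first term of \eqref{eq:old} disappears until $T$ is close to $n^{1/(2\alpha)}$. Under a boundary condition, no stagnation event is needed (Corollary \ref{cor:global}). For $\alpha<1/2$, the exponent $\alpha$ cannot be lowered (Proposition \ref{prop:lower}). For longer runs, a standard argument still removes the term containing $SL\delta$ (Proposition \ref{prop:long}).

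The proof has three ingredients. (I) We show that the iterates spend almost all their time in thin windows around finitely many level sets of $R$. (II) Inside a window, we bound the $L^1$ norm of a discrete gradient by that of a discrete generator, without any spectral gap. (III) We deduce a crude bound for complex perturbations of the gradient, and convert it into a sharp bound for real perturbations.

\subsection{Related Work and Comparison}\label{sec:related}

The bound \eqref{eq:old} rests on the covering technique of \cite{BFT}. Other norm-based bounds include \cite{GRS,DG,Sellke,MS}. They hold uniformly over a class of networks, so they do not give expected gaps below the order $n^{-1/2}$.

The closest results use algorithmic stability \cite{BE,HRS} or information measures. Gaussian SGD is a Langevin algorithm whose inverse temperature at step $t$ has order $1/\eta_t$. For non-convex losses, the bounds of \cite{Mou,LLQ} give an expected gap of order $\sqrt T/n$; see also \cite{PJL,Negrea}. They compare whole trajectories, so every step contributes. They ensure a gap $o(n^{-1/2})$ when $T=o(n)$. For $\alpha=1/4$, for example, our bound does so for almost $n^2$ steps.

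Time-uniform bounds for non-convex losses are given in \cite{LLQ,FR,FF}, following the ergodic approach of \cite{RRT}. Their constants are in general exponential in the inverse temperature, hence exponential in $T^\alpha$ here. The bound of \cite{Harel} needs no mixing. It concerns the continuous-time dynamics and corresponds to the order $(n\eta_T)^{-1/2}$. Our rate $1/(n\eta_T)$ is the one known for an exact sample from the Gibbs distribution \cite{XR}.

If the iterates forget their past within $O(\eta_T^{-2})$ steps, as for convex objectives \cite{AT}, one can reach this rate by paying only for those steps. That route is not available on general analytic surfaces. For instance, let
\[
R(u,v)=(|u|^2-1)^2+u_1^2|v|^2+|v|^4,\qquad u\in\R^2,\ v\in\R^{D-2}.
\]
The minimizers form a circle with two especially flat points. At temperature $\eta$, the region $|u_1|\ge1/2$ that separates them carries only a fraction $O(\eta^{(D-3)/4})$ of the Gibbs mass. For large $D$, one cannot expect mixing within $T$ steps.

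We use resolution of singularities as in singular learning theory \cite{Watanabe}; annealing on singular landscapes is studied in \cite{WZ}. The approximate reversibility of a Langevin step is familiar from its Metropolis adjustment \cite{RT}. Lemma \ref{lem:flow} adapts the test function method for elliptic equations with $L^1$ data \cite{BG}, and the norm in Proposition \ref{prop:window} is modeled on the interpolation norms of maximal regularity theory \cite{DPG}. Lemma \ref{lem:markov} is a classical device from approximation theory.

\subsection{Notation}

We identify $\mA$ with a vector in $\R^D$ and write $|\cdot|$ for the Euclidean norm, which is the Frobenius norm of the weights. For a signed measure $\nu$, put $\|\nu\|_{\mathrm{TV}}=\sup_{|\varphi|\le1}|\int\varphi\,d\nu|$. Positive constants $c,C$ may change from line to line. They may depend on the loss, the data distribution, $\Theta$, $\mfB$, $m$, $\eta_0$ and $\alpha$, but never on $n$, $T$, $\bar t$ or $\varepsilon$. The notation $\widetilde O$ hides such constants and powers of $\log T$.

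\section{Setting}

\subsection{Deep Neural Network}

The network is $f(X;\mA)=A_L\sigma(A_{L-1}\cdots\sigma(A_1X)\cdots)$ with activation function $\sigma$. Its weights $\mA=(A_1,\dots,A_L)$ range over a compact convex set $\Theta\subset\R^D$ with nonempty interior. The architecture enters our results only through the assumptions of Section \ref{sec:ass}.

\subsection{Supervised Learning Problem}

We write $\nabla\ell$ for the gradient of $\ell(Y,f(X;\mA))$ in $\mA$, or for a fixed measurable choice of subgradient. The empirical gradient $\nabla R_n$ is its sample average. We suppose that $R$ is differentiable with $\nabla R=\Ep[\nabla\ell]$.

\subsection{Gaussian Stochastic Gradient Descent}

Fix $m,\eta_0,\alpha>0$ and set $\eta_t=\eta_0(t+1)^{-\alpha}$. With $\Pi_\Theta$ the Euclidean projection, the algorithm is
\begin{align}\label{eq:sgd}
\mA_{t+1}=\Pi_\Theta\Big(\mA_t-\eta_t\nabla R_n(\mA_t)+\frac{\eta_t}{\sqrt m}U_{t+1}\Big).
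\end{align}
The vectors $U_t$ are standard normal. They, the initial value $\mA_0$ and the sample are mutually independent. This is the algorithm of \cite{ISH} with identity noise covariance. Throughout, $T\ge3$.

\section{Key Notion and Assumption}\label{sec:ass}

\subsection{Output Law under a Perturbed Gradient}

We regard the empirical gradient as a perturbation of the population gradient.

\begin{definition}[Output Law]
For a bounded measurable map $b:\Theta\to\R^D$, let $\Pr_b$ be the law of \eqref{eq:sgd} with $\nabla R_n$ replaced by $\nabla R-b$. The \textit{output law} is the sub-probability measure $\mL_b=\Pr_b(\{\mA_T\in\cdot\}\cap\mS)$.
\end{definition}

Given the sample, Gaussian SGD corresponds to $b=\nabla R-\nabla R_n$. The measure $\mL_0$ does not depend on the sample.

\subsection{Loss Surface and Gradient Noise}

\begin{assumption}[Analytic Loss Surface]\label{as:an}
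The set $\mfB$ is compact and lies in the interior of $\Theta$, and $R$ is real analytic on a neighborhood of $\mfB$.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{as:noise}
The loss is $\xi$-Lipschitz in $\mA$ with $|\nabla\ell|\le\xi$, and $\zeta_n:=\sup_\Theta|\nabla R_n-\nabla R|$ satisfies $\Ep\zeta_n\le C/\sqrt n$.
\end{assumption}

Both assumptions hold for every compactly supported data distribution and every architecture if the loss and the activation function are analytic. This includes tanh, sigmoid, softplus and GELU networks. Indeed, the losses then extend as uniformly bounded holomorphic functions to a fixed complex neighborhood of $\Theta$. Hence $R$ is analytic, $\nabla\ell$ is uniformly Lipschitz, and Dudley's inequality bounds $\Ep\zeta_n$.

\section{Main Result}

\subsection{Stability of the Output Law}

Define
\[
\rho_T=T^{-\alpha}(\log T)^{-2D-6},\qquad
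\Gamma_T=\sqrt{\bar t}+T^{\alpha}(\log T)^{2D+16}.
\]

\begin{theorem}[Stability of Gaussian SGD]\label{thm:stab}
Suppose Assumption \ref{as:an} holds. If $\|b\|_\infty\le\rho_T$ and $\|b'\|_\infty\le\rho_T$, then
\[
\|\mL_b-\mL_{b'}\|_{\mathrm{TV}}\le C\,\Gamma_T\,\|b-b'\|_\infty .
\]
\end{theorem}

The perturbations need not be continuous, and they need not be gradients.

\subsection{Generalization Gap Bound}

\begin{theorem}[Bound on Generalization Gap]\label{thm:gap}
Suppose Assumptions \ref{as:an} and \ref{as:noise} hold. For every $\varepsilon\in(0,1)$, with probability at least $p^*-\varepsilon-C\Gamma_T/\sqrt n$,
\begin{align}\label{eq:hp}
R(\hA)-R_n(\hA)\le\sqrt{\frac{\log(1/\varepsilon)}{2n}}.
\end{align}
Furthermore,
\begin{align}\label{eq:exp}
\Big|\Ep\big[(R(\hA)-R_n(\hA))\mone_{\mS}\big]\Big|\le C\min\Big\{\frac{\Gamma_T}{n},\frac1{\sqrt n}\Big\}.
\end{align}
\end{theorem}

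No feature of the network appears on the right-hand side of \eqref{eq:hp}. The network affects only the probability, as it also does in \cite{ISH}. Since the size of $\mfB$ does not enter the rate, we may take it to be almost all of $\Theta$.

\begin{corollary}\label{cor:global}
Let $\Theta$ be a ball centered at the origin. Suppose that $R$ is analytic on a neighborhood of $\Theta$, that $\langle\nabla R(\mA),\mA\rangle>0$ on the boundary of $\Theta$, and that Assumption \ref{as:noise} holds. Then Theorem \ref{thm:gap} holds with $\mS$ the sure event, $p^*=1$, and $\Gamma_T=T^\alpha(\log T)^{2D+16}$.
\end{corollary}

The boundary condition can be enforced by including weight decay in the loss.

\subsubsection{Example of Neural Network}

A linear network with one weight shows that the power of $T$ is optimal.

\begin{proposition}\label{prop:lower}
Let $\alpha<1/2$ and $\gamma>0$. There is a learning problem with $D=1$ that satisfies the conditions of Corollary \ref{cor:global} and, for all $n$ and all large $T$,
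\[
\Ep[R(\hA)-R_n(\hA)]\ge c\,T^{-\gamma}\min\Big\{\frac{T^\alpha}{n},\frac1{\sqrt n}\Big\}.
\]
\end{proposition}

\subsection{Longer Training}

The inequality \eqref{eq:hp} gives no information once $T^\alpha\ge\sqrt n$. The following complement covers that range and allows the state-dependent noise of \cite{ISH}. Its proof uses only standard tools.

\begin{proposition}\label{prop:long}
Let each of $\mu_1,\dots,\mu_K$ be covered by $c_\mu r^{-d}$ Euclidean balls of radius $r$, for all $r\le1$. Let their closed $\delta$-neighborhoods be disjoint and interior to $\Theta$, with union $\mfB$. Suppose that $\nabla R$ is Lipschitz near $\mfB$, and that $R>R(\mu_k)$ and $\nabla R\ne0$ in the $k$-th neighborhood outside $\mu_k$. Let Assumption \ref{as:noise} hold, $\alpha<1$ and $\bar t\le T/2$, and allow $U_{t+1}$ to have any bounded conditional covariance $G(\mA_t)$. Then, with probability at least $p^*-\varepsilon-o(1)$ as $\min\{n,T\}\to\infty$,
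\[
R(\hA)-R_n(\hA)\le C_0\sqrt{\frac{d\log(2+\xi)+\log(2c_\mu K/\varepsilon)}{n}},
\]
where $C_0$ is a universal constant.
\end{proposition}

\subsection{Proof Outline}

\subsubsection{Stability (Theorem \ref{thm:stab})}

We differentiate $\int\varphi\,d\mL_{b+z\beta}$ in the scalar $z$. This function is bounded by one for real $z$. After removing an unlikely set of paths, we show that it is at most $\exp(C\log^5T)$ for complex $|z|\le\rho_T$. Markov's inequality for polynomials then bounds its derivative by $C\rho_T^{-1}\log^{10}T$.

\textbf{(i) Passage between levels}: Fix a dyadic period of time, in which the learning rate is about $\eta$. Apart from a bounded number of stretches of $\eta^{-2}$ steps, the risk stays within $O(\eta\log T)$ of one of finitely many values. A change of measure handles the exceptional stretches.

\textbf{(ii) Evolution near one level}: A step of the algorithm differs from a reversible step by a relative error $\widetilde O(\eta^2)$, and the perturbation adds $\widetilde O(\rho_T)$. We show that relative errors slightly smaller than $\eta$ are dominated by the generator of the reversible chain in $L^1$. They therefore do not accumulate, even if the chain mixes slowly.

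\subsubsection{Generalization Gap Bound (Theorem \ref{thm:gap})}

For \eqref{eq:hp}, we compare the algorithm with its population version. For \eqref{eq:exp}, we replace one observation.

\section{Conclusion}

On an analytic loss surface, the influence of the sample on Gaussian SGD is controlled by the final learning rate, up to logarithmic factors. This removes the complexity term of \eqref{eq:old} for almost $n^{1/(2\alpha)}$ iterations, and it makes local convexity unnecessary.

Compared with \cite{ISH}, Theorems \ref{thm:stab} and \ref{thm:gap} ask for more in two main respects: the noise is isotropic, and the population risk is analytic, which may fail for ReLU networks. Their constants come from a resolution of singularities and are not explicit, and the power of the logarithm grows with $D$. They are therefore statements about rates in $n$ and $T$ for a fixed network. We do not know whether they extend to state-dependent covariances.

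\section{Proof of Theorem \ref{thm:stab}}

We write $x_t$ for $\mA_t$ and put $\lambda=\log T$. After multiplying $R$ and $b$ by $\sqrt m$ and dividing $\eta_t$ by $\sqrt m$, we may assume that $m=1$. The perturbations then satisfy $\|b\|_\infty\le C\rho_T$.

\subsection{Preliminaries}

For a stretch of $j$ steps and a bounded map $b:\Theta\to\mathbb C^D$, let
\[
Z_b=\prod_t\exp\big(b(x_t)^\top U_{t+1}-\tfrac12b(x_t)^\top b(x_t)\big).
\]
For real $b,\beta$ and a bounded function $\Phi$ of the path, shifting the Gaussian variables gives $\Ep_{b+\beta}\Phi=\Ep_b[\Phi Z_\beta]$. We have $|Z_b|=Z_{\operatorname{Re}b}\exp(\frac12\sum_t|\operatorname{Im}b(x_t)|^2)$, and $Z_b^2=Z_{2b}\exp(\sum_t|b(x_t)|^2)$ for real $b$. Hence
\begin{align}\label{eq:gir}
\Ep_0|Z_b|\le e^{j\|b\|_\infty^2/2}\quad(b\text{ complex}),\qquad
\Pr_b(E)\le e^{j\|b\|_\infty^2/2}\,\Pr_0(E)^{1/2}\quad(b\text{ real}).
\end{align}
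For real $b,\beta$ with $\|\beta\|_\infty\le1$, the Cauchy--Schwarz inequality also gives
\begin{align}\label{eq:score}
\Big|\frac{d}{dz}\Big|_{z=0}\Ep_{b+z\beta}\Phi\Big|
=\Big|\Ep_b\Big[\Phi\sum_t\beta(x_t)^\top U_{t+1}\Big]\Big|\le\sqrt{j\,\Ep_b\Phi^2}.
\end{align}
Taking $j=T$ proves the theorem if $\alpha\ge1/2$ or $T$ is bounded. From now on, $\alpha<1/2$ and $T$ is sufficiently large.

\begin{lemma}\label{lem:markov}
Let $F$ be analytic near a closed disc with center $z_*$ and radius $r$, with values in a Banach space. Suppose that $\|F\|\le Ae^H$ on the disc, with $H\ge1$, and that $\|F\|\le A$ on a segment of length $r/2$ starting at $z_*$. Then $\|F'(z_*)\|\le72AH^2/r$.
\end{lemma}

\begin{proof}
By duality, we may assume that $F$ is scalar. By Cauchy's estimates, its Taylor polynomial of degree $j=\lceil2H\rceil$ differs from $F$ on the segment by at most $Ae^H2^{-j}\le A$. Markov's inequality says that a polynomial of degree $j$ bounded by $2A$ on a segment of length $r/2$ has derivative at most $8Aj^2/r$ there. Finally, $j\le3H$.
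\end{proof}

A \textit{block} is a time interval $[t_0,\min\{2t_0,T\}]$ with $T^{2\alpha}\le t_0<T$. Until Section \ref{sec:combine}, we fix a block and put
\[
\eta=\eta_{t_0},\qquad N=\lfloor\eta^{-2}\rfloor .
\]
All times considered lie in $[t_0,3t_0]$, where
\begin{align}\label{eq:scales}
\eta/2\le\eta_t\le\eta,\qquad 1\le\frac{\eta_t}{\eta_{t+1}}\le1+\frac1t,\qquad
T^{-1}\le\eta\le T^{-c},\qquad\frac1{t\eta^2}\le T^{-c}.
\end{align}
Within a block, we follow the chain only until it leaves $\mfB$. We may therefore replace $R$ by a smooth, compactly supported function on $\R^D$ that agrees with it near $\mfB$. A projected point lies on the boundary of $\Theta$, so the projection plays no role in transitions within $\mfB$.

\subsection{Reversible Approximation}

Let $k_t(x,\cdot)$ be the normal density with mean $x-\eta_t\nabla R(x)$ and covariance $\eta_t^2I$. Call a step from $x$ to $y$ \textit{short} if $|x-y|\le\eta\lambda$. A step fails to be short with probability at most $e^{-c\lambda^2}$. Given a reference level $s\in\R$, define
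\begin{align*}
w_t(x)&=\exp\big(-2(R(x)-s)/\eta_t+\tfrac12|\nabla R(x)|^2\big),\\
a_t(x,y)&=\big(w_t(x)k_t(x,y)\,w_t(y)k_t(y,x)\big)^{1/2}\,\mone\{|x-y|\le\eta\lambda\},
\qquad \pi_t(x)=\int a_t(x,y)\,dy,\\
\mE_t(u,u')&=\frac12\iint a_t(x,y)(u(x)-u(y))(u'(x)-u'(y))\,dx\,dy,
\qquad\mE_t(u)=\mE_t(u,\bar u).
\end{align*}

\begin{lemma}\label{lem:rev}
The following statements hold uniformly in $s$.
\begin{enumerate}
\item[(a)] We have $\pi_t=(1+O(\eta^2))w_t$. For short steps,
\[
|\pi_t(x)k_t(x,y)-a_t(x,y)|\le C(\eta^2+|x-y|^3/\eta)\,a_t(x,y),
\]
and the integral of the right-hand side over $y$ is at most $C\eta^2\pi_t(x)$.
\item[(b)] We have $a_t(x,y)\le C\eta^{-D}\pi_t(x)$. If $|x-y|\le\eta$, then $a_t(x,y)\ge c\eta^{-D}\pi_t(x)$ and $\pi_t(y)\le C\pi_t(x)$.
\item[(c)] For short steps, both $|\log(a_{t+1}/a_t)(x,y)|$ and $|\log(\pi_{t+1}/\pi_t)(x)|$ are at most $C(\lambda^2+|R(x)-s|/\eta)/t$.
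\item[(d)] We have $\mE_t(u)\le(2-c)\int|u|^2\pi_t$.
\item[(e)] Let $u$ be bounded, and let $g$ be its convolution with a standard mollifier of radius $\eta$. Then $\int(|u-g|^2+\eta^2|\nabla g|^2)\pi_t\le C\mE_t(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the squares and using the error bound for the trapezoidal rule,
\[
\log\frac{w_t(x)k_t(x,y)}{w_t(y)k_t(y,x)}
=\frac{2(R(y)-R(x))-\langle y-x,\nabla R(x)+\nabla R(y)\rangle}{\eta_t}
=O\Big(\frac{|x-y|^3}{\eta}\Big).
\]
For short steps this is $o(1)$, so $a_t(x,y)=w_t(x)k_t(x,y)(1+O(|x-y|^3/\eta))$. Since $\int k_t(x,y)|x-y|^3dy\le C\eta^3$, we obtain (a). Part (b) follows because $\nabla R$ is bounded. For (c), the derivative of $\log a_t$ with respect to $\log\eta_t$ is $O(\lambda^2+|R(x)-s|/\eta)$, and we apply \eqref{eq:scales}.

For (d), we may take $u$ real. Then
\[
2\int u^2\pi_t-\mE_t(u)=\frac12\iint a_t(x,y)(u(x)+u(y))^2\,dx\,dy.
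\]
For any $y,y'$, the quantity $4u(x)^2$ is at most three times the sum of $(u(x)+u(y))^2$, $(u(y)+u(y'))^2$ and $(u(y')+u(x))^2$. Average over $y,y'$ within distance $\eta/2$ of $x$ and integrate against $\pi_t$. By (b), the displayed quantity is at least $c\int u^2\pi_t$.

For (e), the gradient of the mollifier has integral zero, so
\[
|u(x)-g(x)|^2+\eta^2|\nabla g(x)|^2\le C\eta^{-D}\int_{|y-x|\le\eta}|u(x)-u(y)|^2dy.
\]
Now apply (b).
\end{proof}

Functions on a set $A\subset\mfB$ are always extended by zero. On such functions, define
\begin{align}\label{eq:Q}
Q_tu(x)=\frac1{\pi_t(x)}\int_Aa_t(x,y)u(y)\,dy\quad(x\in A),\qquad\Delta_t=I-Q_t .
\end{align}
By symmetry of $a_t$, the operator $Q_t$ is a contraction on $L^1(A,\pi_t)$ and is self-adjoint on $L^2(A,\pi_t)$. Moreover, $\int u'\,\Delta_tu\,\pi_t=\mE_t(u,u')$.

\subsection{Geometry of the Level Sets}

We use resolution of singularities in the following form \cite{Hironaka}, \cite[Theorem 2.3]{Watanabe}. Let $F$ be analytic and nonconstant near $x_0$, with $F(x_0)=0$. Then there is a proper analytic map $\phi$ from a $D$-dimensional analytic manifold onto a neighborhood of $x_0$, which is an isomorphism over $\{F\ne0\}$. Each point above $\{F=0\}$ is the origin of a coordinate system in which $F\circ\phi$ is a monomial up to sign, and $\det D\phi$ is a monomial times a nonvanishing analytic function.

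Apply this to $F=R-R(x_0)$ with $x_0\in\mfB$, and cover the compact fiber over $x_0$ by small coordinate cubes. After rescaling, we obtain finitely many \textit{charts at $x_0$}. These are maps $\phi$, analytic near $[-1,1]^D$ and injective off the coordinate hyperplanes, such that
\begin{align}\label{eq:chart}
R(\phi(u))-R(x_0)=\gamma u^p,\qquad J(u):=|\det D\phi(u)|=J_0(u)|u^q| .
\end{align}
Here $p\ne0$ and $q$ are multi-indices, $\gamma$ is a constant, and $J_0$ is smooth and positive. By properness, the sets $\phi([-1/2,1/2]^D)$ cover a neighborhood of $x_0$. If $R$ is constant near $x_0$, we use one affine chart, with $\gamma=0$ and $q=0$.

\begin{lemma}\label{lem:field}
There are a finite set $\Sigma\subset\R$ and a bounded vector field $v$ such that $\langle v,\nabla R\rangle\ge\dist(R,\Sigma)$ almost everywhere on a neighborhood of $\mfB$, and
\[
\Big|\int\langle v,\nabla f\rangle\Big|\le C\int|f|\qquad\text{for all }f\in C_c^1(\R^D).
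\]
\end{lemma}

\begin{proof}
Cover $\mfB$ by finitely many of the neighborhoods above, and let $\Sigma$ consist of the corresponding values $R(x_0)$. Let $\omega\ge0$ be smooth, supported in $(-1,1)^D$, and equal to one on $[-1/2,1/2]^D$. In each chart, choose $i$ with $p_i\ge1$ and put
\[
V(u)=\omega(u)\sign(\gamma u^p)\,u_i/p_i .
\]
Define $v_\phi(\phi(u))=V(u)\partial_i\phi(u)$ for $u$ off the coordinate hyperplanes, and $v_\phi=0$ elsewhere. The hyperplanes have null image. The field $v_\phi$ is bounded, and \eqref{eq:chart} gives $\langle v_\phi,\nabla R\rangle=\omega(u)|R-R(x_0)|$ at $\phi(u)$.

The function $VJ$ is Lipschitz in $u_i$, because the factor $u_i$ cancels any jump of the sign, and $|\partial_i(VJ)|\le CJ$. Integration by parts therefore yields
\[
\Big|\int\langle v_\phi,\nabla f\rangle\Big|=\Big|\int VJ\,\partial_i(f\circ\phi)\,du\Big|\le C\int|f\circ\phi|J\,du\le C\int|f| .
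\]
Let $v$ be the sum of all the fields $v_\phi$.
\end{proof}

For $e\in\Sigma$ and a constant $M$, define the \textit{window}
\[
\Omega_e=\{x\in\mfB:|R(x)-e|\le M\eta\lambda\}.
\]

\begin{lemma}\label{lem:cells}
Fix $M$ and $M'$. Up to a set of volume at most $T^{-M'}$, the window $\Omega_e$ is covered by at most $C\lambda^{2D}$ sets $E$ that meet $\Omega_e$ and have bounded volume. On each of them, $R$ oscillates by at most $C\eta$, and
\[
\inf_{r\in\R}\int_E(g-r)^2\le C\int_E|\nabla g|^2\qquad\text{for all real }g\in C^1(\R^D).
\]
\end{lemma}

\begin{proof}
By compactness, finitely many charts at points of $\mfB\cap\{R=e\}$ cover $\Omega_e$ for all large $T$. In each chart, discard the points with $\min_i|u_i|<T^{-M'-1}$. Their images have total volume at most $T^{-M'}$. Cut the remaining range of each coordinate into $O(\lambda^2)$ intervals, on each of which $|u_i|$ varies by a factor of at most $1+1/\lambda$. This gives $O(\lambda^{2D})$ boxes. We keep the images $E$ that meet $\Omega_e$.

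On a box, $u^p$ varies by a factor $1+O(1/\lambda)$. Since $|\gamma u^p|\le M\eta\lambda$ at some point, $R$ oscillates by at most $C\eta$. The Jacobian varies by a bounded factor on the box, $\phi$ is injective there, and $D\phi$ is bounded. The Poincar\'e inequality for $g\circ\phi$ on the box thus gives the stated inequality on $E$.
\end{proof}

\subsection{Passage between Levels}

\begin{lemma}\label{lem:passage}
There are constants $M_0,M_1$ with the following property. Start the chain with $b=0$ from $x\in\mfB$ at a time $t$ of the block. With probability at least $1-T^{-5}$,
\begin{enumerate}
\item[(i)] $R(x_j)\le R(x)+M_1\eta\lambda$ for all $j\in[t,t+N]$ before the exit from $\mfB$, and
\item[(ii)] at some time $j\in[t,t+N-1]$, either $x_j\notin\mfB$ or $\dist(R(x_j),\Sigma)\le M_0\eta\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We discard paths with a step that is not short. Their probability is smaller than any power of $T$. Take $s=R(x)$ as the reference level.

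(i) Since $w_t(x)\ge1$, Lemma \ref{lem:rev} shows that the density after the first step is at most $C\eta^{-D}w_t$. By Lemma \ref{lem:rev}(a) and symmetry,
\[
\int_{|y-y'|\le\eta\lambda}w_j(y)k_j(y,y')\,dy\le(1+C\eta^2)w_j(y').
\]
On $\{R\le s+M_1\eta\lambda\}$, we also have $w_{j-1}\le e^{CM_1\lambda/j}w_j$. By \eqref{eq:scales}, the product of these factors over $N$ steps is bounded. Consider the paths that have stayed in $\mfB\cap\{R\le s+M_1\eta\lambda\}$ before time $j\le t+N$. By induction, their density at time $j$ is at most $C\eta^{-D}w_{j-1}$. Above the level $s+M_1\eta\lambda$, we have $w_{j-1}\le CT^{-2M_1}$. Hence (i) fails with probability at most $CN\eta^{-D}T^{-2M_1}$, which is at most $T^{-6}$ for a suitable $M_1$.

(ii) Suppose that $h:=\dist(s,\Sigma)>M_0\eta\lambda$, and let $A=\mfB\cap\{|R-s|<h/2\}$. Let $u$ be a bounded real function on $A$, and let $g$ be as in Lemma \ref{lem:rev}(e). On the support of $g$, we have $\dist(R,\Sigma)\ge h/4$. Lemma \ref{lem:field}, applied to $f=g^2\tilde w$ with $\tilde w=e^{-2(R-s)/\eta_j}$, gives
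\[
\Big(\frac{h}{2\eta_j}-C\Big)\int g^2\tilde w\le C\int|g||\nabla g|\,\tilde w .
\]
Since $h/\eta\to\infty$, the Cauchy--Schwarz inequality yields $h^2\int g^2\tilde w\le C\eta^2\int|\nabla g|^2\tilde w$. Now $\tilde w\asymp\pi_j$ and $h\le C$, so Lemma \ref{lem:rev}(e) gives
\[
\mE_j(u)\ge ch^2\int u^2\pi_j .
\]
Together with Lemma \ref{lem:rev}(d), this shows that $Q_j$ has norm at most $1-ch^2$ on $L^2(A,\pi_j)$.

By Lemma \ref{lem:rev}(a) and Schur's test, the kernel $k_j$ restricted to short steps in $A$ differs from $Q_j$ by at most $C\eta^2$ in operator norm. By Lemma \ref{lem:rev}(c), passing from $\pi_j$ to $\pi_{j+1}$ costs a factor $\exp(Ch^2/(j\eta^2))$. Both effects are $o(h^2)$. Since $e^{-Ch/\eta}\le\pi_j\le e^{Ch/\eta}$ on $A$, the probability of staying in $A$ for $i+1$ steps is at most
\[
C\eta^{-D}\exp(Ch/\eta-ch^2i).
\]
Thus, for a constant $C_1$ independent of $M_0$, the chain leaves $A$ within $C_1/(\eta h)$ steps, except with probability $C\eta^{-D}T^{-M_0}$. Choose $M_0>2M_1$ so large that this is at most $T^{-6}$. By (i), except with probability $T^{-6}$, the exit either leaves $\mfB$ or lowers $R$ by at least $h/2$.

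Repeat this from the exit point until the event in (ii) occurs. The starting levels of the successive rounds decrease. Each dyadic range of values of $\dist(\cdot,\Sigma)$ accounts for at most $C$ of them, so there are at most $C\lambda$ rounds. Their total duration is at most $C\lambda\cdot C_1/(M_0\eta^2\lambda)$, which is less than $N$ for large $M_0$. The total failure probability is at most $C\lambda T^{-6}\le T^{-5}$.
\end{proof}

From now on, the windows are defined with $M=M_0+M_1$. They are disjoint for large $T$.

\subsection{Evolution within a Window}

Fix $\Omega=\Omega_e$ and the reference level $s=e-M\eta\lambda$, so that $T^{-C}\le\pi_t\le C$ on $\Omega$. Let $Q_t$ and $\Delta_t$ be given by \eqref{eq:Q} with $A=\Omega$, and put
\[
\|u\|_t=\int_\Omega|u|\pi_t,\qquad
\mathrm V_t(u)=\int_\Omega\int_{\R^D}a_t(x,y)|u(x)-u(y)|\,dy\,dx .
\]
Note that $\mathrm V_t(u)\le2\|u\|_t$ and $\|Q_tu\|_\infty\le T^C\|u\|_t$. The next estimate holds regardless of any bottlenecks between the sets of Lemma \ref{lem:cells}.

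\begin{lemma}[Gradient Bound]\label{lem:flow}
For every integrable $u:\Omega\to\mathbb C$,
\[
\mathrm V_t(u)\le C\eta^{-1}\lambda^{2D+1}\big(\|\Delta_tu\|_t+T^{-1}\|u\|_t\big).
\]
\end{lemma}

\begin{proof}
We drop the index $t$. We may assume that $u$ is real and $\|\Delta u\|+T^{-1}\|u\|=1$. In the decomposition $u=\Delta u+Qu$, the first term has $\mathrm V(\Delta u)\le2$. The second has $\|\Delta Qu\|\le1$ and $\|Qu\|_\infty\le T^C$. It therefore suffices to treat functions with $\|\Delta u\|\le1$ and $\|u\|_\infty\le T^C$.

Apply Lemma \ref{lem:cells} with $M'$ so large that the uncovered points $x$ contribute at most one to $\mathrm V(u)$. Fix a set $E$ of the cover, and let $r$ be a median of $u$ on $E$ for Lebesgue measure. Define
\[
\psi(y)=\sign(y-r)\big(\sqrt{1+|y-r|}-1\big),\qquad
\Psi(y)=\int_0^y\psi'(y')^2dy',\qquad f=\psi(u).
\]
Since $\psi'(y)^2=1/(4(1+|y-r|))$, we have $|\Psi(u)|\le C\lambda$. Also, $\Psi(u)$ vanishes off $\Omega$. The Cauchy--Schwarz inequality gives $(\psi(y)-\psi(y'))^2\le(y-y')(\Psi(y)-\Psi(y'))$. Hence
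\[
\mE(f)\le\mE(u,\Psi(u))=\int_\Omega\Psi(u)\,\Delta u\,\pi\le C\lambda .
\]

Zero is a median of $f$ on $E$, so $\int_Ef^2\le6\inf_{r'}\int_E(f-r')^2$. On $E$, the weight $\pi$ is at most $C$ and varies by a bounded factor. Lemma \ref{lem:cells}, applied to the mollification of $f$, and Lemma \ref{lem:rev}(e) now give
\[
\int_E(1+f^2)\pi\le C+C\eta^{-2}\mE(f)\le C\eta^{-2}\lambda .
\]
Finally, $u-r=f(2+|f|)$ implies
\[
|u(x)-u(y)|\le2\big(1+|f(x)|+|f(x)-f(y)|\big)|f(x)-f(y)| .
\]
The contribution of $x\in E$ to $\mathrm V(u)$ is therefore at most
\[
C\,\mE(f)^{1/2}\Big(\int_E(1+f^2)\pi\Big)^{1/2}+C\mE(f)\le C\lambda/\eta .
\]
Summing over the cover proves the lemma.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
For $1\le j\le T+1$, the following bounds hold in the operator norm of $L^1(\Omega,\pi_t)$:
\[
\|\Delta_tQ_t^{j-1}\|\le\frac{C\lambda^2}{j},\qquad
\|\Delta_{t+1}Q_{t+1}^{j-1}-\Delta_tQ_t^{j-1}\|\le\frac{C\lambda^6}{tj}.
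\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:rev}(c), we can write $a_{t+1}=(1+\kappa\chi)a_t$ on pairs with at least one point in $\Omega$. Here $\kappa=C\lambda^2/t$, and $\chi$ is real and symmetric with $|\chi|\le1$. Put $\chi=0$ on the other pairs. For complex $z$, define $\pi^z,\mE^z,Q^z,\Delta^z$ from the kernel $(1+z\chi)a_t$. The values $z=0$ and $z=\kappa$ give the operators at times $t$ and $t+1$. Consider
\[
B=B(\tau,z)=I-\tau\Delta^z,\qquad|\tau-1|\le r_0,\quad|z|\le r_0,
\]
where $r_0<1/2$ is a small constant. It depends analytically on $(\tau,z)$.

We first bound the powers of $B$ on $L^2(\pi_t)$. For $u\ne0$ and $\theta\in\mathbb C$,
\[
\int\bar u\,(\theta-B)u\,\pi^z=(\theta-1+\omega)\int|u|^2\pi^z,\qquad
\omega:=\frac{\tau\mE^z(u)}{\int|u|^2\pi^z}.
\]
By Lemma \ref{lem:rev}(d), $\omega$ is a number in $[0,2-c]$ times $1+O(r_0)$. For small $r_0$, this implies $|\omega|^2\le2\operatorname{Re}\omega$, that is, $|1-\omega|\le1$. Consequently,
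\[
\|(\theta-B)u\|_{L^2}\ge c(|\theta|-1)\|u\|_{L^2}\qquad\text{for }|\theta|>1 .
\]
Boundary points of the spectrum are approximate eigenvalues. Hence the spectrum lies in the closed unit disc, and the resolvent has norm at most $C/(|\theta|-1)$ outside it. Cauchy's formula on the circle $|\theta|=1+1/j$ gives $\|B^j\|_{L^2\to L^2}\le Cj$.

The map $Q^z:L^1\to L^2$ and the inclusion $L^2\subset L^1$ have norms at most $T^C$. Since $B^j=(1-\tau)B^{j-1}+\tau B^{j-1}Q^z$, induction gives $\|B^j\|\le T^C$ on $L^1(\pi_t)$. If $z$ and $\tau\le1$ are real, then $B$ is a contraction on $L^1(\pi^z)$, so that $\|B^j\|\le3$ on $L^1(\pi_t)$.

Now put $F(z)=\partial_\tau B^j|_{\tau=1}=-j\Delta^z(Q^z)^{j-1}$. Lemma \ref{lem:markov} in the variable $\tau$ gives $\|F(z)\|\le C\lambda^2$ for real $z$, which proves the first bound. Cauchy's estimate gives $\|F(z)\|\le T^C$ for complex $z$. A second application of Lemma \ref{lem:markov} gives $\|F'\|\le C\lambda^4$ on $[0,\kappa]$. Integration proves the second bound.
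\end{proof}

For $b:\Theta\to\mathbb C^D$ and $x\in\Omega$, define $P_t^bu(x)=\int_\Omega k_t^b(x,y)u(y)\,dy$, where
\[
k_t^b(x,y)=k_t(x,y)\exp\Big(b(x)^\top\Big(\frac{y-x}{\eta_t}+\nabla R(x)\Big)-\frac12b(x)^\top b(x)\Big).
\]
This is one step of the chain, weighted by $Z_b$ and killed outside $\Omega$.

\begin{proposition}\label{prop:window}
Let $b$ be complex with $\|b\|_\infty\le C\rho_T$. For times $t\le t'$ in the block,
\[
\|P_t^bP_{t+1}^b\cdots P_{t'}^bu\|_\infty\le\exp(C\lambda^4)\|u\|_\infty .
\]
\end{proposition}

\begin{proof}
Both $k_t^b(x,\cdot)$ and $a_t(x,\cdot)/\pi_t(x)$ integrate to one over $\R^D$. Thus, for $x\in\Omega$,
\[
(P_t^b-Q_t)u(x)=\int_{\R^D}\Big(k_t^b(x,y)-\frac{a_t(x,y)}{\pi_t(x)}\Big)(u(y)-u(x))\,dy .
\]
For short steps, Lemma \ref{lem:rev}(a) bounds the difference of the kernels by $a_t/\pi_t$ times
\[
C(\rho_T\lambda+\eta^2\lambda^3)\le C\eta\lambda^{-2D-5}.
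\]
On the remaining steps, both the supremum and the integral of $|k_t^b(x,\cdot)|$ are at most $e^{-c\lambda^2}$. Lemma \ref{lem:flow} therefore gives
\begin{align}\label{eq:relative}
\|(P_t^b-Q_t)u\|_t\le C\lambda^{-4}\|\Delta_tu\|_t+CT^{-1}\|u\|_t .
\end{align}

Introduce the norm
\[
\Lambda_t(u)=\|u\|_t+\lambda^{-3}\sum_{j=1}^T\|\Delta_tQ_t^{j-1}u\|_t .
\]
Lemma \ref{lem:smooth} and Lemma \ref{lem:rev}(c) show that
\[
\|u\|_t\le\Lambda_t(u)\le C\|u\|_t,\qquad\Lambda_t(u)\le(1+C\lambda^4/t)\Lambda_{t+1}(u).
\]
Replacing $u$ by $Q_tu$ shifts the sum by one index, so
\[
\Lambda_t(Q_tu)\le\Lambda_t(u)-\lambda^{-3}\|\Delta_tu\|_t+CT^{-1}\|u\|_t .
\]
For large $T$, the negative term absorbs the contribution of the first term in \eqref{eq:relative}. Hence
\[
\Lambda_t(P_t^bu)\le(1+C/T)\Lambda_t(u)\le(1+C\lambda^4/t)\Lambda_{t+1}(u).
\]
The product of these factors over a block is at most $\exp(C\lambda^4)$. To pass to the supremum norm, use $\|u\|_{t'+1}\le C\|u\|_\infty$ at one end and the bound $\|P_t^b\|_{L^1\to L^\infty}\le T^C$ at the other.
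\end{proof}

\subsection{Combining All Bounds}\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $|\varphi|\le1$, and let $b,\beta$ be real with $\|b\|_\infty\le C\rho_T$ and $\|\beta\|_\infty\le1$. We show that the derivative of $\int\varphi\,d\mL_{b+z\beta}$ at $z=0$ is at most $C\Gamma_T$ in absolute value. The theorem then follows by integrating along the segment from $b$ to $b'$.

Put $t_1=\max\{\bar t,\lceil T^{2\alpha}\rceil\}$. In the formula \eqref{eq:score} for the derivative, the terms with $t<t_1$ contribute at most $\sqrt{t_1}\le C\Gamma_T$. For the other terms, we condition on the path up to time $t_1$. We may thus start from an arbitrary point of $\mfB$ at time $t_1$, and replace $\mS$ by the event $\mS'$ of staying in $\mfB$ during $[t_1,T]$.

Divide $[t_1,T]$ into $O(\lambda)$ blocks with $t_0=2^it_1$. Divide each block into consecutive intervals of $N$ steps, the last possibly shorter, so that adjacent intervals share an endpoint. Give an interval the label $e\in\Sigma$ if the path stays in $\Omega_e$ throughout it, and the label $*$ otherwise. Let $\mG\subset\mS'$ be the event that every block has at most $2|\Sigma|+2$ labels $*$.

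\textit{The event $\mS'\setminus\mG$ is unlikely.} Since $N\|b\|_\infty^2\le1$, the second bound in \eqref{eq:gir} transfers Lemma \ref{lem:passage} to $\Pr_b$, with failure probability at most $2T^{-5/2}$. Except with probability $1/T$, its conclusions therefore hold from every starting time.

Consider such a path in $\mS'$ and a block. Call $j$ a visit to $e$ if $|R(x_j)-e|\le M_0\eta\lambda$. By (ii), any $N$ consecutive times of the block contain a visit. By (i), the visited levels do not increase. Between two consecutive visits to the same $e$, the path stays in $\Omega_e$. Indeed, it cannot rise above the window by (i), and if it fell below the window, (i) would prevent its return. The part of the block that does not lie between two visits to one level thus consists of at most $|\Sigma|+1$ stretches of at most $N$ steps. Each shares a step with at most two intervals, so the path is in $\mG$.

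We conclude that $\Pr_b(\mS'\setminus\mG)\le1/T$. By \eqref{eq:score}, this event contributes at most one to the derivative.

\textit{The contribution of $\mG$.} Consider the entire function
\[
F(z)=\Ep_0\big[\varphi(x_T)\mone_{\mG}Z_{b+z\beta}\big].
\]
For real $z$, it equals $\Ep_{b+z\beta}[\varphi(x_T)\mone_\mG]$, so $|F(z)|\le1$. Let $z$ be complex with $|z|\le\rho_T$, and split $\mG$ according to the sequence of labels. Within a block, adjacent labels other than $*$ coincide, since the windows are disjoint. There are therefore at most $T^{C\lambda}$ sequences.

For a fixed sequence, the Markov property expresses the expectation as a composition of $O(\lambda)$ operators on bounded functions. An interval labeled $*$ gives an operator of norm at most $C$, by the first bound in \eqref{eq:gir}. A maximal run of intervals labeled $e$ within a block gives an operator of norm at most $\exp(C\lambda^4)$, by Proposition \ref{prop:window}. Hence $|F(z)|\le\exp(C\lambda^5)$. Lemma \ref{lem:markov} now yields
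\[
|F'(0)|\le C\lambda^{10}/\rho_T\le C\Gamma_T .\qedhere
\]
\end{proof}

\section{Proof of Generalization Bound (Theorem \ref{thm:gap})}

\begin{proof}
Let $b=\nabla R-\nabla R_n$, so that $\|b\|_\infty=\zeta_n$. We have $\|\mL_b-\mL_0\|_{\mathrm{TV}}\le C\Gamma_T\zeta_n$. This is Theorem \ref{thm:stab} if $\zeta_n\le\rho_T$, and it is trivial otherwise because $\Gamma_T\rho_T\ge1$. Let $H_n$ be the random set of parameters at which $R-R_n>\sqrt{\log(1/\varepsilon)/(2n)}$. Since $\mL_0$ is deterministic, Hoeffding's inequality and Fubini's theorem give $\Ep\mL_0(H_n)\le\varepsilon$. Therefore
\[
\Pr(\mS\cap\{\hA\in H_n\})=\Ep\mL_b(H_n)\le\varepsilon+C\Gamma_T/\sqrt n,
\]
which proves \eqref{eq:hp}.

We turn to \eqref{eq:exp}. The losses are bounded and Lipschitz on a compact subset of $\R^D$, so Dudley's inequality gives $\Ep\sup_\Theta|R-R_n|\le C/\sqrt n$. This is the second term of the minimum. By McDiarmid's inequality, there is a constant $C_2$ such that $\zeta_n\le C_2\sqrt{\log(2n)/n}$ except with probability $1/n$.

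If $\rho_T<C_2\sqrt{\log(2n)/n}$, then $\log(2n)\le C\log T$. It follows that $n^{-1/2}\le C\sqrt{\log T}/(n\rho_T)\le C\Gamma_T/n$, and we are done.

Otherwise, let $b'$ be the perturbation obtained by replacing $(X_1,Y_1)$ with an independent copy. Then $\|b-b'\|_\infty\le2\xi/n$, and both perturbations have norm at most $\rho_T$ except with probability $2/n$. Put $\ell_1=\ell(Y_1,f(X_1;\cdot))$. By exchangeability, the expectation in \eqref{eq:exp} equals $\Ep\int(R-\ell_1)\,d\mL_b$. By independence, $\Ep\int(R-\ell_1)\,d\mL_{b'}=0$. By Theorem \ref{thm:stab}, the difference is at most
\[
\Ep\|\mL_b-\mL_{b'}\|_{\mathrm{TV}}\le C\Gamma_T/n+4/n .\qedhere
\]
\end{proof}

\section{Additional Results}

\begin{proof}[Proof of Corollary \ref{cor:global}]
It suffices to prove Theorem \ref{thm:stab} for the full law of $x_T$, since the preceding proof then applies unchanged. By \eqref{eq:score}, we may assume that $\alpha<1/2$ and that $T$ is large. Choose $r_1<r_2$ below the radius of $\Theta$ such that $\langle\nabla R(x),x\rangle\ge c$ for $|x|\ge r_1$. Take $\mfB=\{|x|\le r_2\}$ and $\bar t=\lceil T^{2\alpha}\rceil$.

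Let $\|b\|_\infty\le\rho_T$ and $W(x)=\exp(\lambda^2(|x|^2-r_1^2))$. The projection does not increase $|x|$, and $\lambda^2\eta_t=o(1)$ for $t\ge\bar t/2$. For these $t$, Gaussian integration gives
\[
\Ep_b[W(x_{t+1})\mid x_t]\le W(x_t)\exp\big(-2\lambda^2\eta_t\langle\nabla R(x_t)-b(x_t),x_t\rangle+C\lambda^4\eta_t^2\big)
\le e^{-c\lambda^2\eta_t}W(x_t)+2 .
\]
We have $W\le e^{C\lambda^2}$, and the sum of $\eta_t$ over $[\bar t/2,\bar t)$ tends to infinity. Hence $\Ep_bW(x_t)\le3T$ for $t\in[\bar t,T]$. Markov's inequality and a union bound give $\Pr_b(\mS^c)\le3T^2e^{-c\lambda^2}\le1/T$. By \eqref{eq:score}, the event $\mS^c$ adds at most a constant to the Lipschitz constant in Theorem \ref{thm:stab}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Choose an integer $k\ge1$ with $\alpha/k\le\gamma$. Let $\Theta=[-1,1]$, $X=1$ and $f(X;x)=xX$, and let $Y$ be uniform on $\{-1,1\}$. Take $\ell(y,f)=c_0(1+f^{2k}-yf)$, where $c_0\le1/3$ is so small that $\eta_0R''\le1/2$ on $\Theta$. Then $R(x)=c_0(1+x^{2k})$, and Corollary \ref{cor:global} applies. The perturbation is the constant $b=c_0n^{-1}\sum_iY_i$, and the gap is $bx_T$.

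For fixed noise, $x_t$ is a nondecreasing Lipschitz function of $b$. For almost every $b$, whenever $|x_{t+1}|<1$,
\begin{align}\label{eq:deriv}
\partial_bx_{t+1}=(1-\eta_tR''(x_t))\,\partial_bx_t+\eta_t .
\end{align}
Let $|b|\le\eta_T$. For $t<T$,
\begin{align}\label{eq:second}
\Ep_b[x_{t+1}^2\mid x_t]\le x_t^2-c\eta_tx_t^{2k}+C\eta_t^2 .
\end{align}
Thus $v_t=\Ep_bx_t^2$ satisfies $v_{t+1}\le v_t-c\eta_tv_t^k+C\eta_t^2$. We claim that $v_t\le A\eta_t^{1/k}$ for a large constant $A$, and argue by induction. If $v_t\ge A\eta_t^{1/k}/2$, then $v_t$ decreases by at least $(c(A/2)^k-C)\eta_t^2$, while the bound decreases by at most $A\eta_t^{1/k}/t=A\cdot o(\eta_t^2)$. Otherwise, $v_{t+1}\le A\eta_t^{1/k}/2+C\eta_t^2$. Both cases preserve the claim for large $t$, and a large $A$ covers the remaining times.

Put $r=\eta_T^{1/(2k)}$ and $j=\lceil r^2/\eta_T^2\rceil$, so that $j\le T/2$ for large $T$. By \eqref{eq:second}, $x_t^2+C\sum_{i=t}^{T-1}\eta_i^2$ is a nonnegative supermartingale. Its mean at time $T-j$ is $O(r^2)$. With probability at least $1/2$, we therefore have $|x_t|\le Cr$ throughout $[T-j,T]$. On this event, the sum of $\eta_tR''(x_t)$ over these times is bounded, and \eqref{eq:deriv} gives $\partial_bx_T\ge cj\eta_T\ge c\eta_T^{1/k-1}$.

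Hence $g(b)=\Ep_bx_T$ is nondecreasing, with slope at least $c\eta_T^{1/k-1}$ on $[-\eta_T,\eta_T]$. Since $\Ep b=0$,
\[
\Ep[bx_T]=\Ep[b(g(b)-g(0))]\ge c\eta_T^{1/k-1}\,\Ep\big[|b|\min\{|b|,\eta_T\}\big].
\]
Finally, $|b|\ge c/\sqrt n$ with probability at least $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:long}]
Using cutoff functions, choose $F\ge0$ with Lipschitz gradient and support in the interior of $\Theta$, such that $F=R-R(\mu_k)$ near the $k$-th neighborhood. Then $F\circ\Pi_\Theta=F$. Let $v_t$ be the expectation of $F(x_t)$ restricted to the event that the path has stayed in $\mfB$ during $[\bar t,t]$. For each $\tau>0$, compactness gives $c_\tau>0$ with $|\nabla R|^2\ge c_\tau(F-\tau)$ on $\mfB$. Taylor's formula yields
\[
v_{t+1}\le v_t-c_\tau\eta_t(v_t-\tau)+C\eta_t(\Ep\zeta_n+\eta_t).
\]
The sum of $\eta_t$ over $[T/2,T]$ diverges and $\tau$ is arbitrary, so $v_T\to0$ as $\min\{n,T\}\to\infty$. Put $r=1/(2+\xi)$. On $\mS$, except with probability $o(1)$, the output therefore lies within Euclidean distance $r/\sqrt D$ of the minima.

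Let $H=d\log(2+\xi)+\log(2c_\mu K/\varepsilon)$. Cover the minima by at most $Kc_\mu r^{-d}$ pieces, each the intersection of one $\mu_k$ with a ball of radius $r$. Enlarge each piece by $r/\sqrt D$ within $\Theta$. An enlarged piece has diameter at most $4r$. Its entropy integral is at most a universal multiple of $r\sqrt H$, since a ball of radius $r/\sqrt D$ has entropy integral $O(r)$. The process $\sqrt n(R-R_n)$ has sub-Gaussian increments for the metric $\xi|\cdot|$. Apply Hoeffding's inequality at one point and the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Vershynin}. Except with probability $e^{-H}$, the supremum of the process over an enlarged piece is at most $C_0\sqrt H$. A union bound completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ISH} M. Imaizumi and J. Schmidt-Hieber, ``On generalization bounds for deep networks based on loss surface implicit regularization,'' arXiv:2201.04545, 2022.

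\bibitem{BFT} P. L. Bartlett, D. J. Foster, and M. Telgarsky, ``Spectrally-normalized margin bounds for neural networks,'' in \emph{NeurIPS}, 2017.

\bibitem{GRS} N. Golowich, A. Rakhlin, and O. Shamir, ``Size-independent sample complexity of neural networks,'' in \emph{COLT}, 2018.

\bibitem{DG} A. Daniely and E. Granot, ``Generalization bounds for neural networks via approximate description length,'' in \emph{NeurIPS}, 2019.

\bibitem{Sellke} M. Sellke, ``On size-independent sample complexity of ReLU networks,'' arXiv:2306.01992, 2023.

\bibitem{MS} R. Magen and O. Shamir, ``Initialization-dependent sample complexity of linear predictors and neural networks,'' in \emph{NeurIPS}, 2023.

\bibitem{BE} O. Bousquet and A. Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol. 2, 2002.

\bibitem{HRS} M. Hardt, B. Recht, and Y. Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.

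\bibitem{Mou} W. Mou, L. Wang, X. Zhai, and K. Zheng, ``Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints,'' in \emph{COLT}, 2018.

\bibitem{LLQ} J. Li, X. Luo, and M. Qiao, ``On generalization error bounds of noisy gradient methods for non-convex learning,'' in \emph{ICLR}, 2020.

\bibitem{PJL} A. Pensia, V. Jog, and P.-L. Loh, ``Generalization error bounds for noisy, iterative algorithms,'' in \emph{ISIT}, 2018.

\bibitem{Negrea} J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, and D. M. Roy, ``Information-theoretic generalization bounds for SGLD via data-dependent estimates,'' in \emph{NeurIPS}, 2019.

\bibitem{FR} T. Farghly and P. Rebeschini, ``Time-independent generalization bounds for SGLD in non-convex settings,'' in \emph{NeurIPS}, 2021.

\bibitem{FF} F. Futami and M. Fujisawa, ``Time-independent information-theoretic generalization bounds for SGLD,'' in \emph{NeurIPS}, 2023.

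\bibitem{RRT} M. Raginsky, A. Rakhlin, and M. Telgarsky, ``Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis,'' in \emph{COLT}, 2017.

\bibitem{Harel} I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry, ``Temperature is all you need for generalization in Langevin dynamics and other Markov processes,'' in \emph{NeurIPS}, 2025.

\bibitem{XR} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.

\bibitem{AT} J. M. Altschuler and K. Talwar, ``Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling,'' in \emph{COLT}, 2023.

\bibitem{Watanabe} S. Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{WZ} Y. Wang and L. Zhu, ``Non-convex optimization in singular loss landscapes: Selection of minimizers and simulated annealing,'' arXiv:2612.04186, 2026.

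\bibitem{RT} G. O. Roberts and R. L. Tweedie, ``Exponential convergence of Langevin distributions and their discrete approximations,'' \emph{Bernoulli}, vol. 2, 1996.

\bibitem{BG} L. Boccardo and T. Gallou\"et, ``Non-linear elliptic and parabolic equations involving measure data,'' \emph{J. Funct. Anal.}, vol. 87, 1989.

\bibitem{DPG} G. Da Prato and P. Grisvard, ``Sommes d'op\'erateurs lin\'eaires et \'equations diff\'erentielles op\'erationnelles,'' \emph{J. Math. Pures Appl.}, vol. 54, 1975.

\bibitem{Hironaka} H. Hironaka, ``Resolution of singularities of an algebraic variety over a field of characteristic zero,'' \emph{Ann. of Math.}, vol. 79, 1964.

\b
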